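# A Short Finite-Time Analysis of the Discretized Pursuit Learning Automaton

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the time that the Discretized Pursuit Automaton (DPA) needs to converge in a stationary Environment with $r$ actions and a unique best one. Zhang, Jiao, Oommen and Granmo derived a bound on the mean of this time from a sampling lemma, Hoeffding's inequality, regular functions and Wald's equality. We replace this chain by one supermartingale and a counting argument. Their bound cannot be proved exactly as printed. It is false when time is counted in iterations, and for large $r$ it can fail even when time is counted in updates, i.e., in rewarded iterations. We keep their parameters unchanged, with confidence levels $\delta<1/2$ and $\theta\le 1/2$, and count updates. We then prove their bound for two actions at the estimation accuracy $q_0=1-\delta$, and for every $r$ and every admissible $q_0$ when $\theta$ is sufficiently small. In all remaining cases we prove it with the factor $q_0r-1$ replaced by $1-2\delta$. The same argument gives their sampling and accuracy guarantees, $\varepsilon$-optimality, and a corrected bound in iterations.**

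**Keywords:** *Learning automata, Discretized pursuit, Finite-time analysis, Supermartingales*

## I. Introduction

Learning Automata (LA) [2] choose repeatedly among finitely many actions. A random Environment rewards or penalizes each choice, and the aim is to settle on the action that is most likely to be rewarded.

**Pursuit schemes:** The schemes of Thathachar and Sastry [3] estimate every reward probability, and move probability mass towards the action whose estimate is currently the largest.

**Discretized pursuit:** The DPA of Oommen and Lanctot [4] moves this mass in steps of a fixed size. It can therefore reach a unit vector in finitely many steps. A finite-time analysis asks how long this takes, and how likely the result is to be correct.

## II. Proof Methodologies for Pursuit Schemes

### A. Prior Proofs

Rajaraman and Sastry [5] argued that, after an initial period, the best action stays in the lead and its probability increases monotonically. Martin and Tilak [6] observed that this needs control of the estimates at all later times simultaneously, whereas [5] controls one time at a time. They addressed the gap for the continuous scheme with a decreasing learning rate. Their conclusion holds with high probability, and does not bound a mean time.

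For the DPA, $\varepsilon$-optimality was treated in [7] by means of submartingales and regular functions. Zhang, Jiao, Oommen and Granmo [1] built their finite-time analysis on [5] and [7]. We know of no other analysis of the DPA's mean convergence time.

### B. The Difficulty in a Finite-time Analysis

The estimates determine which actions are sampled, and so inequalities for fixed sample sizes do not apply directly. Moreover, a bound on a mean must account for the rare runs in which the estimates remain wrong for a long time.

### C. Goal and Contributions of this Paper

We handle both difficulties with a single drift inequality, proved in Lemma 1. Beyond elementary probability, the only result we quote is the following.

**Ville's inequality** [8]. *If $(Y_t)_{t\ge n}$ is a nonnegative supermartingale, then $\Pr(Y_t\ge1\text{ for some }t\ge n)\le E[Y_n]$.*

Section IV lists the assertions of [1] and shows where they need correction. Section V proves the corrected statement, together with bounds that hold for every step size.

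Several ingredients come from earlier work. The lower bound (1) below is used in [5]. Controlling all later times at once, and using exponential moments of the sample counts, are ideas found in [6]. Our supermartingale is of the classical Chernoff type [9], which is standard for adaptively sampled means (see, e.g., [10]). Separating the actions by a threshold, and counting the selections made while an estimate is on its wrong side, is common in bandit theory (see, e.g., [11]). What we add is that, for the DPA, the drift of this supermartingale also pays for the late updates in the wrong direction. The mean convergence time then follows by counting.

## III. Notations and a Review of the DPA

There are $r\ge2$ actions $\alpha_1,\dots,\alpha_r$. When selected, $\alpha_i$ is rewarded with probability $d_i\in[0,1]$, independently of the past. We use the following notation.

- $m$: The index of the best action. We assume that $H=d_m-\max_{j\ne m}d_j>0$.
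- $\Delta=1/(rN)$: The step size, where $N$ is a positive integer.
- $p_i(t)$: The probability of $\alpha_i$ after $t$ iterations, with $p_i(0)=1/r$.
- $v_i(t)$, $u_i(t)$: The numbers of selections and of rewards of $\alpha_i$ in the first $t$ iterations.
- $\hat d_i(t)=u_i(t)/v_i(t)$: The estimate of $d_i$. Its value is arbitrary while $v_i(t)=0$.
- $h(t)$: The *leader*, i.e., an index maximizing $\hat d_i(t)$. Any tie-breaking rule is allowed.
- $\mathcal F_t$: The history of the first $t$ iterations.

Iteration $t$ selects $\alpha_i$ with probability $p_i(t-1)$ and revises its estimate. After a penalty, the action probabilities are unchanged. After a reward, the DPA performs an *update*:
$$p_i(t)=\max\{p_i(t-1)-\Delta,\,0\}\quad(i\ne h(t)),\qquad p_{h(t)}(t)=1-\sum_{i\ne h(t)}p_i(t).$$
The update is *right* if $h(t)=m$, and *wrong* otherwise. Every $p_i(t)$ is a multiple of $\Delta$, and
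$$p_i(t)\ge 1/r-t\Delta. \tag{1}$$

As in [1], the convergence time and the convergence accuracy are
$$T=\inf\{t:p_m(t)\in\{0,1\}\},\qquad \Gamma=\Pr(T<\infty,\ p_m(T)=1).$$
By (1), $T\ge N$. Let $K$ be the number of updates in iterations $1,\dots,T$, and let $W$ be the number of these that are wrong.

## IV. The Previous Finite-time Analysis

### A. Its Assertions

Let $0<\delta<1/2$ and $0<\theta\le1/2$; in [1], $\theta$ is a positive number close to zero. Put $\delta^\star=1-(1-\delta)^{1/(r-1)}$ and $\sigma=1-1/(2r)$. The parameters of [1] are
$$M=\left\lceil\frac{\ln(1/\delta^\star)}{H^2}\right\rceil,\quad
t_0=\left\lceil\frac{2M}{\ln(1/\sigma)}\ln\left[\frac{M}{\sigma\ln(1/\sigma)}\Big(\frac M\theta\Big)^{1/M}\right]\right\rceil,\quad N=2(t_0+1). \tag{2}$$
The first $t_0$ iterations form the Learning Period, and iterations $t_0+1,\dots,T$ form the Converging Period. Let $K_1$ and $W_1$ count the updates and the wrong updates in the latter. By (1), $p_m(t_0)$ is at least
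$$p_*=(N-t_0)\Delta=\frac1{2r}+\Delta.$$

The main result of [1] consists of four assertions.

1. With probability at least $1-\theta$, each action is selected at least $M$ times by time $t_0$.
2. For $t>t_0$, the probability $q(t)$ that $\hat d_m(t)$ exceeds all other estimates is greater than $1-\delta$. From this, $p_m(t)$ is inferred to be a submartingale with high probability.
3. The DPA is $\varepsilon$-optimal, i.e., $\Gamma\to1$ as $N\to\infty$.
4. For an accuracy $q_0\ge1-\delta$, the mean length of the Converging Period is at most
$$\tau(q_0)=\frac{\Gamma-p_*}{(q_0r-1)\Delta}, \tag{3}$$
so that $E[T]\le t_0+\tau(q_0)$. This is [1, Eqs. (15), (16)], read as the conservative bound that it is intended to be.

### B. The Necessary Corrections

**The unit of time:** The random walk in [1, Eq. (12)] moves at every step, but the DPA moves only when rewarded. Thus (3) is really a count of updates, and it fails as a count of iterations. Take reward probabilities $(0.3,0.1)$ and $\delta=0.2$. For $q_0\ge0.8$ we have $\tau(q_0)\le 0.75\cdot2N/0.6=2.5N$, and so $t_0+\tau(q_0)<3N$. However, convergence needs at least $N$ rewards, and each iteration yields one with probability at most $0.3$. Hence $E[T]\ge10N/3$.

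**The number of actions:** The same walk gains $(r-1)\Delta$ at each right update, whereas the DPA gains as little as $\Delta$ once other probabilities have vanished. For large $r$, (3) can therefore fail even as a count of updates.

To see this, take $d_m=1$, all other $d_j=1/2$, and $\delta=\theta=1/4$. Give unselected actions the estimate $0$, and break ties in favor of the current leader. As $r\to\infty$, (2) gives $N=\Theta(r\ln^2r)$, and so $k=\lceil21N/(r-1)\rceil=\Theta(\ln^2r)$.

With probability tending to $1/2$, the first iteration rewards some $\alpha_j\ne\alpha_m$, which then leads at least until it is selected again. The probability that it is selected in the next $k$ iterations is at most $k(1/r+k/N)\to0$. With probability tending to one, at least $k/3$ of these iterations are rewarded. Since $k+1<N$, each such reward adds $(r-1)\Delta$ to $p_j$, which thus reaches $7N\Delta$. Convergence to $\alpha_m$ then requires $K\ge7N$, and hence $K_1\ge6N$. Theorem 1 below gives $\Gamma\to1$. Consequently $E[K_1]\ge(3-o(1))N$, while $\tau(q_0)\le2N$ for $q_0\ge3/4$ and $r\ge4$.

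**The submartingale property:** The probability $q(t)$ is unconditional, and does not determine the drift given the history. If all $d_i\in(0,1)$, it can happen at time $t_0+1$ that every action has been selected at least $M$ times, with $\alpha_m$ never rewarded and the others always rewarded. The conditional drift of $p_m$ is then negative. We prove instead that, with high probability, $p_m$ never decreases after $t_0$.

## V. The Proposed Finite-time Analysis

Put $\kappa=H^2/2$ and $\rho=\max\{\min_id_i,\ \Delta d_m\}>0$. For $0\le t\le N$ and $0\le n<N$, define
$$s(t)=\sum_{k=0}^{t-1}\Big(\frac1r-k\Delta\Big)=\frac tr\Big(1-\frac{t-1}{2N}\Big),\qquad z(t)=re^{-\kappa s(t)},\qquad w_n=\sum_{t=n+1}^Nz(t)+\frac{z(N)}{\kappa\Delta}.$$
The function $z$ is decreasing, and $z(t)\le re^{-H^2t/(4r)}$. Summing this geometric bound and using $xe^{-x}\le1/e$, we obtain a bound on $w_0$ that is independent of $N$:
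$$w_0\le\frac{4r^2}{H^2}+\frac{8r^3}{eH^4}\le\frac{5r^3}{H^4}. \tag{4}$$

**Theorem 1.** *For every $N\ge1$, the DPA of Section III satisfies*
$$\Gamma\ge1-z(N)\ge1-re^{-H^2N/(4r)},\qquad N\le E[K]\le N+rw_0,\qquad \frac{E[K]}{d_m}\le E[T]\le\frac{E[K]}\rho.$$
*In particular, it is $\varepsilon$-optimal.*

**Theorem 2.** *Let $0<\delta<1/2$ and $0<\theta\le1/2$, and let $M,t_0,N$ be given by (2).*

*(i) With probability at least $1-\theta$, all actions are selected at least $M$ times by time $t_0$.*

*(ii) With probability at least $1-2\delta^2$, $\hat d_m(t)$ exceeds all other estimates at every $t\ge t_0$, and so $p_m$ never decreases after $t_0$. In particular, $q(t)>1-\delta$ for $t\ge t_0$.*

*(iii) We have*
$$E[K_1]\le\frac{\Gamma-p_*}{(1-2\delta)\Delta}\qquad\text{and}\qquad E[T]\le t_0+\frac{E[K_1]}\rho.$$
*For $r=2$, the first bound is exactly $\tau(1-\delta)$.*

*(iv) If $t_0\ge r^2w_0$, then $E[K_1]\le E[K]\le\tau(q_0)$ for every $q_0\in(1/r,1]$. For a fixed Environment and a fixed $\delta$, this condition holds for all sufficiently small $\theta$. If, moreover, all $d_i\ge2/3$, then $E[T]\le t_0+\tau(q_0)$ also holds for all sufficiently small $\theta$.*

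Section V-A bounds the number of wrong updates. Section V-B deduces Theorem 1, and Section V-C substitutes the parameters (2).

### A. Analysis of the Supermartingale

For a threshold $c$, define
$$Z_m(t)=e^{-2H(u_m(t)-cv_m(t))},\qquad Z_j(t)=e^{2H(u_j(t)-cv_j(t))}\quad(j\ne m),$$
and let $Z(t)=\sum_iZ_i(t)$. An action that has not been selected has $Z_i(t)=1$. Hence, for $j\ne m$,
$$Z_m(t)<1\ \text{ and }\ Z_j(t)<1\quad\Longrightarrow\quad\hat d_j(t)<c<\hat d_m(t). \tag{5}$$

**Lemma 1.** *There is a $c$ such that, for all $i$ and $t$,*
$$E[Z_i(t+1)\mid\mathcal F_t]\le(1-\kappa p_i(t))\,Z_i(t). \tag{6}$$

*Proof.* Put $b=d_m-H$, $A=1-b+be^{2H}$ and $B=1-d_m+d_me^{-2H}$. Choose $c$ so that $Ae^{-2Hc}=Be^{2Hc}=\sqrt{AB}$. The variable $Z_i$ changes only when $\alpha_i$ is selected. It is then multiplied by a factor whose mean is $Be^{2Hc}$ if $i=m$, and at most $Ae^{-2Hc}$ otherwise. Finally,
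$$\sqrt{AB}\le\frac{e^{-H}A+e^HB}2=\cosh H-H\sinh H=1-\int_0^Hx\cosh x\,dx\le1-\kappa.\qquad\blacksquare$$

Fix this $c$, and let $G_n$ be the event that $\hat d_m(t)$ exceeds all other estimates at every $t\ge n$. By (1) and (6), $E[Z(n)]\le z(n)$ for $n\le N$. Since $Z$ is a nonnegative supermartingale, (5) and Ville's inequality give
$$\Pr(G_n)\ge1-z(n)\qquad(1\le n\le N). \tag{7}$$

**Lemma 2.** *For $0\le n<N$, the expected number of wrong updates in iterations $n+1,\dots,T$ is at most $w_n$.*

*Proof.* By (7), a wrong update at a given $t<N$ has probability at most $z(t)$. Since $T\ge N$, a wrong update at $T$ itself has probability at most $z(N)$.

It remains to count the wrong updates at times $N\le t<T$. Just after such an update, both $p_m(t)$ and $p_{h(t)}(t)$ are at least $\Delta$: the former because $t<T$, and the latter because the leader has just received $\Delta$ from $\alpha_m$. By (5), one of $Z_m(t)$ and $Z_{h(t)}(t)$ is at least $1$. Thus $\sum_ip_i(t)Z_i(t)\ge\Delta$. By (6), the expected number of these updates is at most
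$$\frac1\Delta\sum_{t\ge N}E\Big[\sum_ip_i(t)Z_i(t)\Big]\le\frac1{\kappa\Delta}\sum_{t\ge N}\big(E[Z(t)]-E[Z(t+1)]\big)\le\frac{z(N)}{\kappa\Delta}.\qquad\blacksquare$$

### B. The Average Convergence Time

*Proof of Theorem 1.* The nonnegative quantity $\max_{j\ne m}p_j(t)/\Delta$ starts at $N$. Up to time $T$, it falls by $1$ at each right update and rises by at most $r-1$ at each wrong one. There are therefore at most $N+(r-1)W$ right updates, so that $K\le N+rW$. Lemma 2 gives $E[K]\le N+rw_0$.

For $t<T$, the reward probability $\sum_ip_i(t)d_i$ lies in $[\rho,d_m]$, and
$$E[K]=E\sum_{0\le t<T}\ \sum_ip_i(t)d_i. \tag{8}$$
This gives both bounds on $E[T]$. In particular, $T<\infty$ almost surely. Some probability must then fall from $N\Delta$ to $0$, and so $K\ge N$.

On $G_N$, at most $N-1$ updates are ever wrong, and so $p_m$ never vanishes. Thus $p_m(T)=1$, and $p_m$ stays at $1$ even if the automaton is left running. By (7), $\Gamma\ge1-z(N)$. $\blacksquare$

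### C. Details of the Parameters

*Proof of Theorem 2.* Put $\ell=\ln(1/\delta^\star)$ and $Q=2rM\theta^{-1/M}$. Then $Q\ge2rM$. Also $Q\ge8>e^2$, where we use $\theta\le1/2$ if $M=1$. Since $(1-\delta^\star)^{r-1}=1-\delta>1/2$,
$$\delta=\delta^\star\sum_{k=0}^{r-2}(1-\delta^\star)^k\ge\frac{r\delta^\star}2\ge\delta^\star,\qquad\text{and so}\qquad\ell>\ln2>\frac23.$$
From $1/\ln(1/\sigma)\ge2r-1\ge3r/2$ and (2), we get $t_0\ge3rM\ln Q>12$. It follows that $p_*<0.27$, and that
$$s(t_0)\ge\frac{3t_0}{4r}\ge2M\ln Q,\qquad s(N)\ge\frac{t_0}r\ge3M\ln Q.$$
As $H^2M\ge\ell$, these inequalities yield
$$\begin{gathered}z(t_0)\le rQ^{-\ell}\le r(\delta^\star)^2\le2\delta^2,\qquad z(N)\le rQ^{-3\ell/2}\le r(\delta^\star)^3\le2\delta^3<\tfrac14,\\
\frac{z(N)}\kappa\le\frac{2rM}\ell\,Q^{-3\ell/2}\le\frac32Q^{1-3\ell/2}\le\frac32e^{2-3\ell}\le11.1\,\delta^3.\end{gathered} \tag{9}$$

(i) The process $2^{-v_i(t)}$ satisfies (6) with $1/2$ in place of $\kappa$. Hence $E[2^{-v_i(t_0)}]\le e^{-s(t_0)/2}\le Q^{-M}$. Markov's inequality gives $\Pr(v_i(t_0)<M)\le(2/Q)^M\le\theta/r$. Now sum over $i$.

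(ii) This is (7) with $n=t_0$, together with (9).

(iii) Up to time $T$, a right update raises $p_m$ by at least $\Delta$, and a wrong one lowers it by $\Delta$. Thus $p_m(T)\ge p_*+\Delta(K_1-2W_1)$, and Lemma 2 gives
$$\Delta E[K_1]\le\Gamma-p_*+2\Delta w_{t_0}. \tag{10}$$
By Theorem 1 and (9), $\Gamma-p_*>0.48$. Using $\delta(1-2\delta)\le1/8$ and $\delta^2(1-2\delta)\le1/27$, we find
$$\Delta w_{t_0}\le p_*z(t_0)+\frac{z(N)}\kappa\le0.54\,\delta^2+11.1\,\delta^3\le\frac{0.48\,\delta}{1-2\delta}\le\frac{(\Gamma-p_*)\,\delta}{1-2\delta}.$$
Substitution in (10) proves the first bound. The second follows from (8), with $K_1$ in place of $K$ and the sum restricted to $t\ge t_0$.

(iv) We have $1-\Gamma\le z(N)\le\Delta w_0$, and so $(\Gamma-p_*)/\Delta\ge(r-1)N+t_0-w_0$. Since $\Gamma>p_*$,
$$\tau(q_0)\ge\tau(1)\ge N+\frac{t_0-w_0}{r-1}. \tag{11}$$
If $t_0\ge r^2w_0$, the right side is at least $N+rw_0\ge E[K]$. As $\theta\to0$, $t_0$ tends to infinity, while $w_0$ stays bounded by (4).

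Finally, if all $d_i\ge2/3$, then Theorem 1 gives
$$E[T]\le\tfrac32(N+rw_0)=t_0+N+1+\tfrac32rw_0.$$
By (11), this is at most $t_0+\tau(q_0)$ once $t_0$ is large. $\blacksquare$

## VI. A Numerical Example

The first row of Table I in [1] has $r=2$, $H=0.2$, $\delta=0.2$ and $\theta=0.1$. These give $M=41$, $t_0=1538$ and $N=3078$. Here $z(t)\le2e^{-0.0075t}$ for $t\le t_0$, and $z(N)<5\times10^{-7}$, whence $w_0<266$. The condition $t_0\ge r^2w_0$ therefore holds, and Theorem 1 gives
$$\Gamma>1-5\times10^{-7},\qquad3078\le E[K]\le3610.$$
The number of iterations also depends on how often rewards occur, as the following comparison shows.

| Reward probabilities | Total time reported in [1] | Range for $E[T]$ from Theorem 1 |
|---|---|---|
| $(0.9,\,0.7)$ | 5,880 | 3,420 to 5,158 |
| $(0.3,\,0.1)$ | 5,880 | 10,260 to 36,100 |

## VII. Conclusions

One supermartingale bounds both the probability of a late ranking error and the mean number of wrong updates. For a fixed Environment with a unique best action, it shows that the DPA stops after $N+O(1)$ updates on average, with an error probability that is exponentially small in $N$.

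With the parameters (2), it proves the bound (3) as a count of updates when $r=2$ and $q_0=1-\delta$, and for all $r$ and admissible $q_0$ when $t_0\ge r^2w_0$. The examples of Section IV-B show that the change of unit, and some restriction for large $r$, are unavoidable. We have not determined the exact range of parameters in which (3) holds. Outside these two cases, Theorem 1 and Theorem 2(iii) still apply.
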